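# The Secrecy Capacity Region of the Z Interference Channel With Carry-Over and Unidirectional Transmitter Cooperation Under Weak/Moderate Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohapatra, Murthy and Lee gave an outer bound for the linear deterministic Z interference channel (Z-IC) with a cooperative link of rate $C$. Under weak/moderate interference the bound is tight, and secrecy costs nothing. This paper determines how far that bound can be improved when XOR is replaced by another addition, in particular integer addition with carry-over. A single-letter secrecy capacity region is obtained for every $C$, when signals add in a finite abelian group at receiver 1 and receiver 2 observes its transmitter's input exactly. For noiseless channels, secrecy is free if and only if $C$ reaches a threshold set by the stabilizer of the interference alphabet. An explicit family of channels nearly attains the largest possible penalty. For addition modulo $2^m$ with $1\le n<m$ interfering bits, the threshold is $C=n$. When $n$ and $m-n$ are large, the loss along the sum-rate face, away from its upper end, is found up to a vanishing term. At full rate for user 2 and $C\le n$, the best rate of user 1 is within 8 bits of $\log(1+(2^C-1)2^{m-n})$. It is zero at $C=0$, where the XOR model gives $m-n$. Under high interference, the region of the XOR model remains achievable with carry-over.

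## I. Introduction

Deterministic models are used to predict how interference, cooperation and secrecy interact. For the Z-IC with $m$ direct bit levels, $n\le m$ interfering levels and a link of rate $C$ from transmitter 2 to transmitter 1, it is shown in [1, Thm. 1] that every achievable pair lies in

$$\mathcal P(C)=\{(R_1,R_2)\in[0,m]^2:\ R_1+R_2\le 2m-n+C\}.\tag{1}$$

The proof does not use the secrecy constraint, yet all of (1) is securely achievable [2]. The bound therefore cannot be improved in the XOR model.

The authors of [1] note that XOR omits the carry-over of real addition. The bound (1) survives when carries are restored, because it needs only that one summand can be recovered from the sum and the other summand. Its achievability depends on more: jamming on the interfered levels must leave the higher levels untouched. This paper finds the exact region when that property fails.

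### A. Prior works

The one-sided deterministic channel with secrecy was studied without cooperation in [3] and with cooperation in [1], [2], always with XOR. Models that retain carries go back to the truncated deterministic model of [4]. Without secrecy or cooperation, capacity regions are known for injective deterministic interference channels [5] and for a class of Z-ICs with translation symmetry [6]. The way translations are used for user 1 below follows [6].

For Gaussian channels, bounds on helper-assisted secrecy appear in [7], and the dependence of structured jamming on channel knowledge is analyzed in [8]. To the best of the author's knowledge, the secrecy capacity region with carries and rate-limited cooperation has not been determined.

The achievable scheme combines Wyner's common information [9], [10] with random binning [11]. The evaluation uses sumset entropy inequalities [12], [13]. The closest result to Lemma 1 below is Tao's discrete entropy power inequality [12], which is asymptotic and concerns identically distributed summands. Here an explicit bound is needed for different summands, linear in the entropy so that it can be averaged. Averaging entropy over scales is an idea familiar from [14].

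### B. Contributions

1. The secrecy capacity region is determined for every finite abelian group, additive noise at receiver 1 and cooperation rate, when receiver 2 observes $x_2$ (Theorem 1).
2. For noiseless channels in this class, the cases in which (1) is tight are characterized. An example shows, up to a logarithmic term, the most by which it can be improved (Theorem 2).
3. For addition with carry-over, the loss is evaluated along the sum-rate face and at the full-rate corner of user 2 (Theorems 3 and 4).
4. Under high interference, carries cause no loss. Under very high interference they invalidate the conclusion $R_2=0$ of [1, Thm. 3] (Theorem 5).

All results concern finite-alphabet models. No claim is made for the Gaussian channel.

*Notation:* Logarithms are to base 2. For independent $T$ and $J$, let $\Delta(T,J)=2H(T+J)-H(T)-H(J)$. This equals $I(T;T+J)+I(J;T+J)$, so it is nonnegative.

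*Organization:* Section II defines the models. Section III treats general groups and Section IV treats carry-over. Section V gives examples and Section VI concludes. The proofs are in the Appendices.

## II. System Model

Let $G$ be a finite abelian group and let $\mathcal T\subseteq G$, where $|\mathcal T|\ge2$ divides $|G|$. Put $m=\log|G|$ and $n=\log|\mathcal T|$. Transmitter 1 sends $x_1\in G$. Transmitter 2 sends $x_2=(t,x_p)$, where $t\in\mathcal T$ causes interference and $x_p$ takes $2^{m-n}$ values. The **additive Z-IC** is

$$y_1=x_1+t+z,\qquad y_2=x_2,\tag{2}$$

with i.i.d. noise $z\in G$. The channel is *noiseless* if $z=0$. The weak/moderate model of [1] is the noiseless case in which $G=\mathbb F_2^m$ and $\mathcal T$ is the subgroup of the lowest $n$ levels.

The **Z-IC with carry-over** replaces XOR in [1] by integer addition. With $q=\max\{m,n\}$, $0\le x_1<2^m$ and $0\le x_2<2^q$, it is

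$$y_1=\big(x_1+\lfloor x_2/2^{q-n}\rfloor\big)\bmod 2^q,\qquad y_2=\lfloor x_2/2^{q-m}\rfloor.\tag{3}$$

Only the overflow from the top level is discarded, so the alphabets are those of [1]. For $n\le m$, (3) is the noiseless case of (2) with $G=\mathbb Z_{2^m}$ and $\mathcal T=\{0,\dots,2^n-1\}$.

The messages $W_1,W_2$ are independent and uniform, and the encoders may randomize privately. Over $N$ channel uses, transmitter 2 produces $X_2^N$ and a link message $V$ with at most $2^{NC}$ values. Transmitter 1 encodes $(W_1,V)$. Thus $W_1$ is independent of $(W_2,X_2^N,V)$, and

$$(W_1,X_1^N)\to V\to(W_2,X_2^N).\tag{4}$$

Both error probabilities and $\frac1NI(W_2;Y_1^N)$ must vanish. The closure of the set of achievable pairs is $\mathcal C_s(C)$.

The converses allow $V$ to be known in advance. The schemes meet the causality constraint of [1] by sending each link message one block early, at vanishing rate loss.

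## III. Secrecy Capacity Region of the Additive Z-IC

Consider a law $p(q)p(u|q)p(t|u,q)p(x|u,q)$ with $T\in\mathcal T$ and $X\in G$. Let $J=X+Z$, where $Z$ is independent channel noise, and let $Y=T+J$. Define

$$A=H(Y|Q),\qquad B=H(T|Y,Q),\qquad \Gamma=I(U;T,J|Q).$$

Here $A$ is the rate lost by user 1, $B$ is the secret rate carried by the interfering symbols, and $\Gamma$ is the cooperation used. Call such a triple $(A,B,\Gamma)$ *feasible*.

**Theorem 1.** For the additive Z-IC, $\mathcal C_s(C)$ is the set of nonnegative pairs such that

$$R_1\le m-A,\qquad R_2\le m-n+B,\qquad \Gamma\le C\tag{5}$$

for some feasible triple. It suffices to take $|\mathcal Q|\le4$ and $|\mathcal U|\le|G||\mathcal T|+1$.

*Proof:* See Appendix A.

*Remarks:*

- For fixed $q$ and a fixed law of $(T,J)$ in the noiseless case, the least cooperation is Wyner's common information of $T$ and $J$. The link serves to correlate the jamming with the interference.
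- The variable $Q$ makes the set of feasible triples convex. In the noiseless case this set contains $(0,0,0)$, from constant inputs; $(0,n,n)$, from cancellation with $U=T$ uniform and $J=-T$; and $(m,n,0)$, from jamming with $T$ and $J$ independent and uniform on $\mathcal T$ and $G$.

Let $\mathcal H=\{g\in G:\mathcal T+g=\mathcal T\}$ be the stabilizer of $\mathcal T$.

**Theorem 2.** For the noiseless additive Z-IC, the following hold.

(a) Without the secrecy constraint, the capacity region is $\mathcal P(C)$.

(b) $\mathcal C_s(C)=\mathcal P(C)$ if and only if $C\ge n-\log|\mathcal H|$.

(c) $\mathcal C_s(C)$ contains every pair in $[0,m]^2$ with $\frac nmR_1+R_2\le m+C$.

(d) Let $G=\mathbb F_p^k$ with $p>k$ prime, and let $\mathcal T=\{(x,x^2,\dots,x^k):x\in\mathbb F_p\}$, so that $m=kn$. Then every pair in $\mathcal C_s(C)$ satisfies $\frac nmR_1+R_2\le m+C+\log k$.

*Proof:* See Appendix B.

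*Remarks:*

- In the XOR model $\mathcal H=\mathcal T$, which recovers the result of [1], [2]. With carry-over and $n<m$, the stabilizer is trivial, so secrecy is free only when $C\ge n$.
- Parts (c) and (d) delimit the possible improvement of (1). In (d), take $C=0$ and $R_2=m-n/2$. Then (1) permits $R_1=m-n/2$, whereas in fact $R_1\le m/2+k\log k$.

## IV. The Z-IC With Carry-Over

### A. Weak/moderate interference regime $(1\le n<m)$

Let $R_1^*(R_2)$ be the largest $R_1$ with $(R_1,R_2)\in\mathcal C_s(C)$. Write $b=R_2-(m-n)$ for the rate of user 2 beyond its private levels. For $b\le\min\{C,n\}$, cancellation gives $R_1^*=m$. Beyond that point jamming is needed, and it spreads into higher levels.

**Theorem 3.** For channel (3) with $1\le n<m$, every achievable pair satisfies

$$R_1+R_2\le 2m-n+C-\frac{b-C-1}{n+3}+2^{n-m+1}.\tag{6}$$

Moreover, for every $\epsilon>0$ there is a $K_\epsilon$ such that, whenever $n\ge K_\epsilon$, $m-n\ge K_\epsilon$ and $C\le b\le n-K_\epsilon$,

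$$\left|R_1^*(R_2)+R_2-\Big(2m-n+C-\frac{b-C}{n}\Big)\right|\le\epsilon.\tag{7}$$

*Proof:* See Appendix C.

*Remark:* In this range, (1) can be lowered by $(b-C)/n$ bits and, up to $\epsilon$, by no more. This is one bit for each channel use spent on jamming.

The loss can be much larger at the corner $R_2=m$, where (1) allows $R_1=m-n+C$.

**Theorem 4.** For channel (3) with $1\le n<m$ and $0\le C\le n$, let $\Lambda=\log\big(1+(2^C-1)2^{m-n}\big)$. Then

$$\Lambda-8\le R_1^*(m)\le\Lambda+4.\tag{8}$$

In addition,

$$R_1^*(m)\le C+\log(1+3C\,2^{m-n}),\tag{9}$$

and, for $0<C\le1$,

$$R_1^*(m)\ge m-n+\log C-7.\tag{10}$$

*Proof:* See Appendix D.

*Remarks:*

- By (9), $R_1^*(m)=0$ when $C=0$. A single interfering bit then removes the entire rate of user 1, however large $m$ is.
- In the XOR model, a link of rate $C\le n$ raises this corner by exactly $C$. With carry-over, a link of rate $2^{-(m-n)/2}$ raises it by at least $(m-n)/2-7$ bits.

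### B. High and very high interference regimes $(n>m\ge1)$

Transmitter 2 now reaches levels above those of transmitter 1. Randomizing these levels hides the carries.

**Theorem 5.** For channel (3) with $n>m\ge1$, every achievable pair satisfies

$$R_1\le m,\qquad R_1+R_2\le m+C,\qquad R_2\le\log\big(1+\lceil2^{2m-n}\rceil\big).$$

If $n<2m$, every pair with $R_1\le m$, $R_1+R_2\le m+C$ and $R_2\le2m-n$ is achievable. If $n\ge2m$, the rate $R_2=1-2^{-m}$ is achievable with $C=0$.

*Proof:* See Appendix E.

*Remark:* For $m<n<2m$, the region of [1, Thm. 2] is thus exactly the part of $\mathcal C_s(C)$ with $R_2\le2m-n$. The remaining strip, of height at most $\log(1+2^{n-2m})$, is not determined here.

## V. Numerical Results and Discussion

Consider $(m,n)=(5,3)$ and $C=0$, an example used in [1]. With XOR, jamming the three interfered levels achieves $(2,5)$. With carry-over, the same independent uniform inputs give $H(Y)\approx3.70$ and $H(T|Y)\approx2.30$, so Theorem 1 yields approximately $(1.30,4.30)$. Insisting on $R_2=5$ forces $R_1=0$.

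The table compares the two models at $(m,n)=(40,20)$ and $R_2=40$, using (1), (9), (10) and cancellation.

| $C$ | $R_1^*$ with XOR | $R_1^*$ with carry-over |
|---|---|---|
| $0$ | $20$ | $0$ |
| $2^{-6}$ | $20.02$ | between $7$ and $15.7$ |
| $1$ | $21$ | between $13$ and $21$ |
| $20$ | $40$ | $40$ |

Without secrecy, the two models have the same capacity region. The differences in the table come entirely from the interaction of secrecy with carries.

## VI. Conclusions

The secrecy capacity region of the additive Z-IC was determined for every cooperation rate. For noiseless channels, the weak/moderate bound of [1] is tight exactly when the cooperation rate is at least the logarithm of the number of stabilizer cosets in the interference alphabet. Carry-over alone, without noise, is enough to make secrecy costly. The cost is at most about one bit on most of the sum-rate face, but it is the whole rate of user 1 at the full-rate corner without cooperation.

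## Appendix

### A. Proof of Theorem 1

*Cardinalities.* For each $q$, Carathéodory's theorem preserves $p(t,j|q)$ and $H(T|U,q)+H(J|U,q)$ with $|G||\mathcal T|+1$ values of $U$. Four values of $Q$ then preserve the triple. Hence the region in (5) is closed.

*Converse.* Put $J_i=X_{1i}+Z_i$, so that $Y_{1i}=T_i+J_i$, and let $Q_i=(W_1,T^{i-1},J^{i-1})$. Fano's inequality gives

$$NR_1\le Nm-H(Y_1^N|W_1)+o(N)\le Nm-\sum_iH(Y_{1i}|Q_i)+o(N).$$

Secrecy and the decodability of $W_1$ give $NR_2\le H(W_2|Y_1^N,W_1)+o(N)$. The decodability of $W_2$ then gives

$$NR_2\le H(Y_2^N|Y_1^N,W_1)+o(N).\tag{11}$$

The pair $(Y_1^{i-1},T^{i-1})$ determines $J^{i-1}$. Therefore

$$H(Y_2^N|Y_1^N,W_1)\le N(m-n)+H(T^N|Y_1^N,W_1)\le N(m-n)+\sum_iH(T_i|Y_{1i},Q_i).$$

For the link,

$$NC\ge I(V;T^N,J^N|W_1)=\sum_iI(V;T_i,J_i|Q_i).$$

By (4), $T^N$ and $(X_1^N,Z^N)$ are independent given $(V,W_1)$. Conditioning further on $T^{i-1}$ and $J^{i-1}$ preserves this independence, since each is a function of one side only. Thus $T_i$ and $X_{1i}$ are independent given $(V,Q_i)$. The noise $Z_i$ is independent of all of these variables.

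Take $U=V$ and $Q=(i,Q_i)$ with $i$ uniform. This gives (5) up to $o(1)$, and closedness completes the converse.

*Achievability.* By time sharing, assume $Q$ is constant. Three standard facts for finite alphabets are used, with distances in total variation.

- **Soft covering** [9], [10]. For any rate above $I(U;T,J)$, there are codebooks $u^N(v)$ such that a uniform codeword, passed through the memoryless channel $p(t,j|u)$, produces a law at distance $o(1)$ from i.i.d. $p(t,j)$.
- **Random binning** [11]. For any rate below $H(T|Y)$, there are maps $\phi$ of that rate such that, under the i.i.d. law, $(\phi(T^N),Y^N)$ is at distance $o(1)$ from a uniform index independent of $Y^N$.
- **Channel coding** [15]. The channel on $G$ with i.i.d. additive noise $Y$ has capacity $m-H(Y)$. Let $c(w_1)$ be a reliable code of any smaller rate.

Consider the auxiliary experiment in which $V$ is uniform, and $T^N$ and $X^N$ are generated conditionally independently from $u^N(V)$. With $J^N=X^N+Z^N$, the pair $(T^N,J^N)$ is nearly i.i.d. Consequently $W=\phi(T^N)$ is nearly uniform and nearly independent of $Y^N=T^N+J^N$.

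In the actual code, transmitter 2 takes a uniform message $W$ and samples $(V,T^N)$ from their conditional law given $W$ in that experiment. It sends arbitrary values if $W$ has probability zero there. This changes the joint law by $o(1)$. A second, independent message of rate $m-n$ is sent on $x_p$. Transmitter 1 generates $X^N$ from $u^N(V)$ and sends $c(W_1)+X^N$.

Receiver 2 computes $\phi(T^N)$ and reads $x_p$. Receiver 1 observes $c(W_1)+Y^N$, where $Y^N$ is independent of $W_1$ and nearly i.i.d. Both error probabilities therefore vanish.

The leakage is at most $I(W;Y^N)$. This is $o(N)$ by continuity of entropy on alphabets of exponential size.

If $\Gamma=0$, then $(T,J)$ is independent of $U$ and one codeword suffices. Otherwise, the arbitrarily small excess over $\Gamma$ is absorbed by idling for a small fraction of the time. ∎

### B. Proof of Theorem 2

(a) By (4), $H(Y_1^N|W_1)\ge H(Y_1^N|W_1,X_1^N,V)=H(T^N|V)$. Hence

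$$NR_1\le Nm-H(T^N|V)+o(N),\qquad NR_2\le N(m-n)+NC+H(T^N|V)+o(N).$$

Adding these gives the sum bound. The individual bounds follow from the alphabet sizes.

For achievability, time-share three schemes. Constant $T$ gives $(m,m-n)$. Cancellation gives $(m,m)$ with link rate $n$. Treating uniform $T$ as noise gives $(m-n,m)$ without the link.

(b) We have $B=H(T,J|Q)-A$ and $\Gamma=H(T,J|Q)-H(T|U,Q)-H(J|U,Q)$. Therefore

$$A+\Gamma-B=2I(U;Y|Q)+\mathbb E\,\Delta_{U,Q},\tag{12}$$

where $\Delta_{u,q}\ge0$ is $\Delta(T,J)$ under the conditional law given $(u,q)$.

The case $C\ge n$ follows from cancellation, so let $C<n$. Put $h=\log|\mathcal H|$.

For sufficiency, let $T$ be uniform and let $U$ be a fixed representative of its $\mathcal H$-coset. Let $J$ be uniform on $-U+\mathcal H$. Then $Y$ is uniform on $\mathcal H$ and independent of $T$, which gives the triple $(h,n,n-h)$. If $C\ge n-h$, mixing this with $(0,n,n)$ gives $(n-C,n,C)$. The triple $(0,C,C)$ is also feasible, and these two triples give all of $\mathcal P(C)$.

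For necessity, suppose $(m-n+C,m)$ is achievable. Then $A\le n-C$, $B=n$ and $\Gamma\le C$ for some feasible triple. By (12), $A=n-C$ and both terms on its right vanish.

If $\Delta(T,J)=0$, then $T+J$ is independent of $J$. The law of $T$ is then invariant under the subgroup generated by differences of points in the support of $J$. The same holds with $T$ and $J$ exchanged. The two subgroups thus coincide, and $T$, $J$ and $Y$ are each uniform on a coset of that subgroup.

Apply this given $(u,q)$. Since $I(U;Y|Q)=0$, the subgroup depends only on $q$; call it $\mathcal H_q$. The law of $T$ given $q$ is then $\mathcal H_q$-invariant. Since $B=n$, that law is uniform on $\mathcal T$, so $\mathcal H_q\subseteq\mathcal H$. Hence $n-C=A=\mathbb E\log|\mathcal H_Q|\le h$.

(c) Use $(m,n,0)$ with weight $\theta=1-R_1/m$. Use $(0,n,n)$ with weight $\min\{C/n,1-\theta\}$, and $(0,0,0)$ with the remaining weight. This gives $B=\min\{n,n\theta+C\}$.

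(d) Let $T\in\mathcal T$ and $J$ be independent, and let $T_1,\dots,T_k$ be independent copies of $T$, independent of $J$. Since $p>k$, Newton's identities show that $T_1+\dots+T_k$ determines the multiset of summands. Its entropy is therefore at least $kH(T)-\log k!$.

As in [13], data processing gives

$$H(J+T_1+\dots+T_i)-H(J+T_1+\dots+T_{i-1})\le H(J+T)-H(J).$$

Summing over $i$ yields $kH(T)-\log k!\le kH(Y)-(k-1)H(J)$. Consequently

$$H(T|Y)=H(T)+H(J)-H(Y)\le\frac{H(J)+\log k!}{k}\le\frac{H(Y)}k+\log k.$$

Apply this given $(U,Q)$ to obtain

$$B\le\Gamma+H(T|Y,U,Q)\le C+A/k+\log k.$$

Substitution in (5) proves (d). ∎

### C. Proof of Theorem 3

Write $M=2^m$ and $L=2^n$. We use the entropy power inequality and the bound $H(X)\le\frac12\log2\pi e(\operatorname{Var}X+\frac1{12})$ for integer-valued $X$ [15].

**Lemma 1.** Let $T\in\{0,\dots,L-1\}$ and let $J$ be an independent, finitely supported integer variable. With addition in $\mathbb Z$,

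$$\Delta(T,J)\ge\frac{H(T)-1}{n+3}.$$

*Proof.* Let $\xi$ be an independent standard Gaussian. Put $S=T+J$ and $F_X(s)=I(X;X+\sqrt s\,\xi)$. Then

$$F_S(s)-F_J(s)=I(T;S+\sqrt s\,\xi),\qquad F_S(s)-F_T(s)=I(J;S+\sqrt s\,\xi).$$

Both quantities are nonincreasing in $s$, and their sum is at most $\Delta(T,J)$.

The entropy power inequality, applied to $T$ and $J$ with independent noises of variance $s$, gives $F_T(s)+F_J(s)\le2F_S(2s)$. Hence

$$\Delta(T,J)\ge2\,[F_S(s)-F_S(2s)].$$

Sum over the $2n+6$ values $s=2^{-6},2^{-5},\dots,2^{2n-1}$. Since $F_S-F_T$ is nonincreasing,

$$(n+3)\Delta(T,J)\ge F_S(2^{-6})-F_S(L^2)\ge F_T(2^{-6})-F_T(L^2).$$

Let $D$ be the integer nearest to $\xi/8$. Then $|D|\le|\xi|/4$, so $H(D)\le\frac12\log2\pi e(\frac1{16}+\frac1{12})<0.66$. The pair $(T+\xi/8,D)$ determines $T$, so $F_T(2^{-6})\ge H(T)-0.66$. Finally, $\operatorname{Var}T\le L^2/4$ gives $F_T(L^2)\le\frac12\log\frac54<0.17$. ∎

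*Converse.* Let $T$ and $J$ be independent, with $J\in\mathbb Z_M$ and $Y=T+J\bmod M$. Take an independent uniform $O\in\mathbb Z_M$, and let $\tilde J\in\{0,\dots,M-1\}$ represent $J-O$.

Given $(Y,O)$, the integer $T+\tilde J$ has at most two possible values. It has only one unless the residue $Y-O$ is below $L$, which happens with probability $L/M$. Hence $H(T+\tilde J|O)\le H(Y)+L/M$, while $H(\tilde J|O)=H(J)$. Applying Lemma 1 for each value of $O$ shows that, in $\mathbb Z_M$,

$$\Delta(T,J)\ge\frac{H(T)-1}{n+3}-\frac{2L}M.$$

Use this in (12), together with $H(T|U,Q)\ge H(T|Q)-\Gamma\ge B-C$. The result is

$$A\ge B-C+\frac{B-C-1}{n+3}-\frac{2L}M.$$

Since $A\le m-R_1$ and $B\ge b$, (6) follows. For $C\le b\le n$, (6) gives the upper half of (7), with error at most $4/(n+3)+2^{n-m+1}$.

*Achievability.* Fix $0<\delta\le1/4$. A suitably truncated and rescaled Gaussian gives a continuous variable $X\in[0,1)$, of variance $v$, with $h(X)\ge\frac12\log(2\pi ev)-\delta$.

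Let $T$ and $J$ be independent copies of $\lfloor LX\rfloor$. Their sum does not wrap, because $2L\le M$. We have $H(T)\ge n+h(X)$ and $\operatorname{Var}T\le(L\sqrt v+\frac12)^2$. For large $n$, the variance bound on entropy gives

$$H(T+J)\le n+\tfrac12\log(4\pi ev)+\delta.$$

Thus $\Delta:=\Delta(T,J)\le1+4\delta$. The resulting triple is $(B_0+\Delta,B_0,0)$, where

$$n-K_0\le B_0=H(T)-\Delta/2\le n,\qquad K_0=1-h(X).$$

Let $C\le b\le n-K_0$. Use this triple with weight $\theta=(b-C)/B_0$, cancellation with weight $C/n$, and constant inputs otherwise. The first two weights sum to at most $b/B_0\le1$. The mixture has $B=b$, $\Gamma=C$ and

$$A=b-C+\theta\Delta\le b-C+\frac{b-C}n+\frac{K_0}n+4\delta.$$

Choosing $\delta$ small and then $K_\epsilon$ large proves (7). ∎

### D. Proof of Theorem 4

Again write $M=2^m$ and $L=2^n$.

*Proof of (9).* The rate $R_2=m$ requires $B=n$. For each $q$, the variable $T$ is then uniform and independent of $Y$. Fix $q$ and let $c=I(U;T,J)$.

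Put $\sigma(T)=1$ for $T<L/2$ and $\sigma(T)=-1$ otherwise. Let $p_\pm$ be the law of $J=Y-T$ given $\sigma=\pm1$. Then $p_-(j)=p_+(j+L/2)$.

For any function $g$ with $|g|\le1$, conditional independence and Pinsker's inequality give

$$\mathbb E[\sigma(T)g(J)]=\operatorname{Cov}\big(\mathbb E[\sigma|U],\mathbb E[g|U]\big)\le2\ln2\sqrt{I(U;T)I(U;J)}\le2c\ln2.$$

Maximizing over $g$ shows that $\|p_+-p_-\|_1\le4c\ln2\le3c$.

Under $p_+$, the residue of $J$ modulo $L/2$ is uniform. Each residue class $r$ is a cycle under steps of $L/2$, and the average value of $p_+$ on it is $1/M$. Let

$$d_r=\sum_{j\equiv r}|p_+(j)-p_+(j+L/2)|.$$

Variation around a cycle is at least twice the difference between the maximum and the minimum. Hence $p_+\le1/M+d_r/2$ on class $r$. Since $\sum_rd_r\le3c$, Jensen's inequality gives

$$H(J)\ge H(p_+)\ge-\frac2L\sum_r\log\Big(\frac1M+\frac{d_r}2\Big)\ge-\log\Big(\frac1M+\frac{3c}L\Big).$$

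Also $H(Y)=H(J|T)\ge H(J)-c$, because $I(T;J)\le c$. The resulting lower bound on $H(Y)$ is convex and decreasing in $c$. Averaging over $Q$ gives $A\ge-\log(1/M+3C/L)-C$, which is (9).

*Proof of (10).* Let $0<C\le1$, $\eta=C/11$ and $\beta=\eta/(2L)$. On $\mathbb Z$, define the probability mass function $p(y)=\tanh(\beta/2)e^{-\beta|y|}$. For $0\le i<L$, put

$$a_i(j)=\frac{L\,[p(j+i+1)-p(j+i)]}{\eta\,p(j)}.$$

Since $|p(j+i+1)-p(j+i)|\le\beta e^{\beta L}p(j)$, we have $|a_i(j)|\le1$.

Let $U$ take the $2L$ values $(i,s)$, with $s=\pm1$. For $0\le t<L$, define

$$P(i,s,t,j)=\frac{p(j)}{2L^2}\big(1+s\sqrt\eta\,a_i(j)\big)\big(1+s\sqrt\eta\,\mathbf 1\{i<t\}\big).\tag{13}$$

This is nonnegative. Summing over $s$ and then over $i$ telescopes to $P(t,j)=p(j+t)/L$. Hence (13) is a probability law, $T$ is uniform, and $Y=T+J$ has law $p$ independently of $T$. For fixed $U$, (13) factors in $t$ and $j$, so $T\to U\to J$.

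Let $r=2L\,P(U|T,J)$. Then $I(U;T,J)\le\mathbb E\log r\le\log\mathbb Er$. Given $(T,J)$, the mean of $r$ equals the uniform average of $r^2$ over $(i,s)$.

For $|x|,|y|\le\sqrt\eta$, the average of $(1+sx)^2(1+sy)^2$ over $s$ is at most $(1+\eta)^2+4\eta\le e^{6\eta}$. Also $(p(j)/p(j+t))^2\le e^\eta$. Therefore

$$I(U;T,J)\le7\eta\log e\le C.$$

Using $\mathbb E|Y|=1/\sinh\beta\le1/\beta$ and $\coth(\beta/2)\le1+2/\beta$,

$$H(Y)\le\log\big(e(1+44L/C)\big)\le n-\log C+7.$$

Now reduce $J$ modulo $M$. This preserves the Markov chain and the independence of $T$ and $Y$. It increases neither $H(Y)$ nor $I(U;T,J)$. Theorem 1 gives (10).

*Proof of (8).* For $C\le1$, we have $C\ln2\le2^C-1\le C$. The upper bound follows from (9). The lower bound follows from (10) and the feasible triple $(m,n,0)$, which gives $R_1^*(m)\ge0$.

For $1<C\le n$, we have $m-n+C-1\le\Lambda\le m-n+C$. The upper bound follows from (1). For the lower bound, mix the construction for $C=1$, with weight $(n-C)/(n-1)$, and cancellation. This gives $B=n$, $\Gamma\le C$ and

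$$A\le\frac{(n+7)(n-C)}{n-1}\le n-C+8.\qquad∎$$

### E. Proof of Theorem 5

Put $M=2^m$ and $K=2^{n-m}$. Then $y_1=x_1+x_2\bmod MK$ and $y_2=\lfloor x_2/K\rfloor$.

*Converse.* By (4), $NR_1\le I(W_1;X_1^N|V)+o(N)\le Nm+o(N)$.

Inequality (11) still holds, and $(X_1^N,Y_1^N)$ determines $Y_2^N$. Hence

$$NR_2\le H(X_1^N|W_1)+o(N)\le NC+H(X_1^N|W_1,V)+o(N).$$

Adding the two bounds gives $R_1+R_2\le m+C$.

Given $y_1$, the input $x_2$ lies among $M$ consecutive residues. These give at most $1+\lceil M/K\rceil$ values of $y_2$, so (11) yields the bound on $R_2$.

*Achievability for $n<2m$.* Transmitter 2 sends $x_2=Kw+Mr$. Here $0\le w<M/K$ is its message and $r$ is private and uniform on $\{0,\dots,K-1\}$. Receiver 2 recovers $w=y_2\bmod(M/K)$.

Without cooperation, transmitter 1 sends $w_1+Kj$, where $0\le w_1<K$ and $j$ is private and uniform on $\{0,\dots,M/K-1\}$. Then $y_1\bmod K=w_1$. The remaining part of $y_1$ is uniform regardless of $(w_1,w)$, because $j+(M/K)r$ is uniform modulo $M$. This achieves $(n-m,2m-n)$.

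With $w$ sent over the link, transmitter 1 sends $(w_1-Kw)\bmod M$, where $0\le w_1<M$. Then $y_1\bmod M=w_1$, and $r$ makes the remaining part uniform regardless of the carry. This achieves $(m,2m-n)$ with link rate $2m-n$.

Time sharing between these two points and $(m,0)$ gives the stated region.

*Achievability for $n\ge2m$.* Let $x_2\in\{K-1,K\}$, so that $y_2\in\{0,1\}$ identifies the input. Let $x_1$ be uniform on $\{0,\dots,M-1\}$. Receiver 1 learns the input with probability $1/M$, and otherwise its observation is independent of the input. This is an erasure wiretap channel with a noiseless main link, whose secrecy capacity is $1-1/M$ [16]. ∎

## References

[1] P. Mohapatra, C. R. Murthy, and J. Lee, "Outer bounds on the secrecy capacity region of the 2-user Z interference channel with unidirectional transmitter cooperation," arXiv:1604.02468, 2016.

[2] P. Mohapatra, C. R. Murthy, and J. Lee, "On the secrecy capacity region of the two-user symmetric Z interference channel with unidirectional transmitter cooperation," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 3, 2017. See also arXiv:1604.02442.

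[3] Z. Li, R. D. Yates, and W. Trappe, "Secrecy capacity region of a class of one-sided interference channel," *Proc. IEEE ISIT*, 2008.

[4] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[6] N. Liu and A. J. Goldsmith, "Capacity regions and bounds for a class of Z-interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] Y.-C. Chan and S. A. Jafar, "Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?" arXiv:2011.12947, 2020.

[9] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

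[10] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[13] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[14] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.
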